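# HOW MUCH THE NUMBER OF INNER SWEEPS CAN ACCELERATE TWO-STAGE SOR ON THE OPTIMAL FACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much can be gained by varying the number of inner sweeps in Thompson's two-stage SOR algorithm. We treat symmetric positive definite linear complementarity problems with a strictly complementary solution, after the active set has been found. Suppose a sweep acts self-adjointly in the energy inner product with spectrum in $[0,\rho]$, as red-black Gauss–Seidel does. Then the best worst-case asymptotic convergence factor per sweep is exactly $(1-\sqrt{1-\rho})/(1+\sqrt{1-\rho})$. One rule, which sees only stepsizes and function values, attains it for every $\rho$ with all line searches exact. A periodic choice with $m$ sweeps per period cannot guarantee a speedup above $2m$. For forward SOR on general positive definite matrices, no choice improves a bound $\rho>|1-\omega|$ on the energy norm contraction in the worst case.

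**Key Words:** SOR, linear complementarity problem, exact line search, lower bounds

**Abbreviated title:** Inner Sweeps in Two-Stage SOR

## 1. INTRODUCTION

The two-stage SOR algorithm (TSOR) of [Thompson87] uses projected SOR to guess the active set of a symmetric linear complementarity problem. Each later iteration makes $k$ sweeps on the free variables and then searches exactly along the resulting direction. Thompson's convergence theorem gives no rate. She singles out the choice of $k$ as one of two implementation questions, and she measures success by the speedup over SOR. We ask how large a speedup any choice of $k$ can guarantee.

For constant $k$ the answer is classical when a sweep is self-adjoint with spectrum in $[0,\rho]$. On the optimal face the method is then preconditioned steepest descent, and its worst-case factor per iteration is $\rho^k/(2-\rho^k)\ge\rho^{2k}$. The guaranteed speedup is therefore at most two. The same line search is used for alternating projections; see [Gearhart & Koshy89], [Bauschke et al.03] and, for recent sharp one-step rates, [Bello-Cruz26]. Thompson's own tolerance rule reduces to $k=1$ once the error is small.

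Known accelerations change more than $k$. Krylov methods keep earlier directions [Hegland & Rieger23]. Stepsize schedules give up the line search [Young53], [Pronzato & Zhigljavsky11], [Altschuler & Parrilo23]. The method of [Dai & Yuan03] alternates between two merit functions. Varying $k$ is a form of variable preconditioning. [Knyazev & Lashuk07] prove that adversarially varied preconditioners can hold even conjugate gradients to the steepest descent rate, and they observe numerically that random variation can help.

We show here that in the self-adjoint case the choice of $k$ alone lowers the worst-case asymptotic factor per sweep from $\rho$ to

$$\sigma:=\frac{1-\sqrt{1-\rho}}{1+\sqrt{1-\rho}},\tag{1.1}$$

and no further. This is a speedup of about $2/\sqrt{1-\rho}$ for $\rho$ near one. It is the worst-case factor of conjugate gradients and, for red-black matrices, the factor of optimally tuned SOR [Young54]. Our bounds are uniform in the dimension and the starting error. They also show that $O((1-\rho)^{-1+c})$ sweeps suffice to halve the error, for an absolute constant $c>0$.

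The construction starts from the zigzag of steepest descent between two eigenvalues [Akaike59], in the language of measures used by [Pronzato et al.06]. A step with $k$ sweeps followed by one with $k+1$ sweeps shifts the balance between these eigenvalues. The alternation in [Dai & Yuan03] has a similar effect in two dimensions. We use such shifts to steer the exact stepsizes to reciprocals of Chebyshev zeros. These occur in symmetric pairs, as do the stepsizes of [Pronzato & Zhigljavsky11]. The main difficulty is that components too small to be seen can grow and spoil the steering. A convexity inequality bounds the number of such failures independently of the dimension.

Section 2 specifies the rule for $k$, and Section 3 establishes its rate. Section 4 gives lower bounds for arbitrary choices, for periodic choices and for general forward SOR.

Our notation is as follows. We write $\langle x,y\rangle=x^TMy$ and $\|x\|=\langle x,x\rangle^{1/2}$, and use $\|\cdot\|$ also for the induced matrix norm. The positive part of $z$ is $z_+$. The diagonal and strictly lower triangular parts of $M$ are $D$ and $L$. The Chebyshev polynomials of the first and second kinds are $T_m$ and $U_m$. Arithmetic is exact throughout.

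## 2. TWO-STAGE SOR WITH A VARIABLE NUMBER OF SWEEPS

We consider the problem

$$\min_{z\ge0}\ f(z)=\tfrac12z^TMz+q^Tz\tag{2.1}$$

with $M$ symmetric positive definite. We assume that its solution $\bar z$ satisfies $\bar z+M\bar z+q>0$, and we put $\mathcal F=\{j\mid\bar z_j>0\}$.

Let $\omega>0$, let $E$ be a positive diagonal matrix, and let $B=(\omega E)^{-1}+K$ be such that $B-M/2$ is positive definite. Forward SOR is the case $E=D^{-1}$, $K=L$, $0<\omega<2$. The first stage of TSOR makes $l$ sweeps

$$z^{\rm new}=\big(z-\omega E(Mz+q+K(z^{\rm new}-z))\big)_+ .$$

Call the result $z^0$. Iteration $i$ of the second stage applies $k_i$ unprojected sweeps to the variables that exceed a threshold $\epsilon$, holding the others fixed. The others receive one projected step with $K=0$. The total displacement is the direction $d^i$, and $z^{i+1}=z^i+\lambda^id^i$ minimizes $f$ on the feasible part of this line. We take $0<\epsilon<\min_{j\in\mathcal F}\bar z_j$.

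**Theorem 2.1.** *(Reduction to the optimal face) If $l$ is large enough, then for every choice of the $k_i$ the iterates vanish outside $\mathcal F$. The errors $e^i=(z^i-\bar z)_{\mathcal F}$ satisfy*

$$e^{i+1}=e^i-\lambda^i(I-G^{k_i})e^i,\qquad G=I-B_{\mathcal{FF}}^{-1}M_{\mathcal{FF}},\tag{2.2}$$

*where $\lambda^i$ minimizes $\|e^{i+1}\|$ over all real numbers.*

**Proof:** Choose an energy ball about $\bar z$, within the optimal face, on which $z_{\mathcal F}>\epsilon$ and $(Mz+q)_j>0$ for $j\notin\mathcal F$. The first stage converges to $\bar z$ [Mangasarian77]. For $j\notin\mathcal F$ the argument of the plus function has a negative limit. Hence $z^0$ lies in the ball for large $l$.

At a point of the ball the direction is zero outside $\mathcal F$ and equals $-(I-G^k)e$ on $\mathcal F$. On the face we have $f(z)-f(\bar z)=\|e\|^2/2$. The unconstrained line minimizer therefore stays in the ball and is feasible. ∎

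From now on we study (2.2) and write $m_i=k_0+\dots+k_{i-1}$. We call a run **$\rho$-symmetric**, where $0<\rho<1$, if $e^0$ lies in an invariant subspace $V$ on which $G$ is self-adjoint with spectrum in $[0,\rho]$. There are two standard cases, with $\rho$ any bound on the spectral radius of $G$.

1. $B$ is symmetric and $B-M$ is positive semidefinite. This covers damped Jacobi and symmetric SOR for every $M$.
2. The sweep is Gauss–Seidel and $M$ is red-black, that is, a $2\times2$ block matrix whose diagonal blocks are diagonal. Then $G=P_2P_1$ for two $M$-orthogonal projections, and the last sweep of the first stage puts $e^0$ in $V=\operatorname{range}P_2$.

For a $\rho$-symmetric run let $\alpha=1-\rho$ and $A=(I-G)|_V$. To an error $e\ne0$ we attach the number $N=\langle e,Ae\rangle$ and the probability measure $\nu$ on $[\alpha,1]$ given by

$$\int F\,d\nu=\langle e,AF(A)e\rangle/N .$$

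Let $r$ and $v$ be the mean and variance of $\nu$. Then $\alpha\|e\|^2\le N\le\|e\|^2$ and $v\le r(1-r)\le1/4$.

Put $S_k(y)=\sum_{j<k}(1-y)^j$. A step with $k$ sweeps multiplies $e$ by $\varphi(A)$, where

$$\varphi(y)=1-\lambda\big(1-(1-y)^k\big),\qquad \lambda=\frac{\int S_k\,d\nu}{\int yS_k^2\,d\nu},\qquad N^+\nu^+=\varphi^2N\nu .\tag{2.3}$$

The superscript $+$ marks values after the step. We call $\varphi$ the factor of the step. It is strictly decreasing on $[0,1]$.

A step with $k=1$ is a *unit step*, and a prime marks the value that a unit step would produce. For a unit step,

$$\lambda=\frac1r,\qquad \nu'=\frac{(y-r)^2}{v}\,\nu,\qquad N'=\lambda^2vN,\qquad\|e\|^2-\|e'\|^2=\lambda N.\tag{2.4}$$

If $v=0$, a unit step solves the problem.

We can now specify the rule. It has an integer parameter $s$. We put

$$\delta=s^{-4},\qquad \xi_j=2\log\tan\frac{j\pi}{4s+2}\quad(1\le j\le s),\qquad w_k(y)=\frac{(1-y)^k}{S_k(y)} .$$

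The numbers $J$, $J_0$, $\eta$ and $\tau$ are powers of $s$ that are fixed in Section 3. Steps are grouped into blocks, described by their values of $k$:

$$\text{plain }(1,1),\qquad\text{up }(1,1,1,1,\hat k,\hat k+1),\qquad\text{down }(1,1,1,1,\hat k+1,\hat k).$$

**Algorithm 2.1.**

*Step 1 (Waiting).* Execute plain blocks until $v\ge\delta/4$ and $v'-v\le\tau$. Then fix the polynomial

$$g(y)=(y-r)(y-r')-v=(y-a)(y-b),\qquad a<b .$$

Put $\ell=b-a$, and let $\hat k$ be the least $k$ with $w_k(a)\le\delta/2$. Until the next return to Step 1, let $\xi=\log\frac{r-a}{b-r}$, where $r$ is the current mean.

*Step 2 (Centering).* If $\xi>1/2$, execute one down block and go to Step 1. If $\xi<-1/2$, execute one up block and go to Step 1.

*Step 3 (Cycling).* Execute $J_0$ plain blocks. Then repeat the following *cycle*.

> For $j=1,\dots,s$: execute up blocks while $\xi<\xi_j-\delta$, down blocks while $\xi>\xi_j+\delta$, and then $J$ plain blocks.

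Before every block of Step 3, go to Step 1 if $\int g^2d\nu>\eta^2$.

The rule needs no extra sweeps and no knowledge of $M$. Every test depends only on the first four moments of $\nu$, and these are determined by $r,v,r',v'$. By (2.4), those four numbers can be read from the stepsizes and the decreases of $f$ in the next three unit steps. The four steps after a test are unit steps whatever its outcome. Each test can therefore be evaluated before its outcome is needed.

## 3. CONVERGENCE OF THE ACCELERATED ALGORITHM

In this section all runs are $\rho$-symmetric and $s$ exceeds an absolute constant $s_0$. The letter $H$ stands for a power of $s$ whose exponent may change from line to line. These exponents are absolute constants and do not depend on the five parameters in (3.1). We choose those parameters in order, as fixed powers of $s$, so that

$$J\ge H,\qquad J_0\ge HJ,\qquad \eta\le\frac1{HJ_0},\qquad h\le\eta^4,\qquad \tau\le\frac{h^5}{H}\tag{3.1}$$

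for a sufficiently large exponent in $H$. The parameter $h$ appears only in the analysis.

The convergence proof needs four lemmas. Part (a) of the first is the monotonicity of the variance in [Akaike59] and [Pronzato et al.06].

**Lemma 3.1.** *Let $v>0$ and $g(y)=(y-r)(y-r')-v$.*

*(a) The zeros of $g$ satisfy $\alpha\le a<r<b\le1$ and $(r-a)(b-r)=v$. Also $\int g^2d\nu=v(v'-v)$, so $v'\ge v$.*

*(b) If $\nu^*$ results from $\nu$ by an even number of unit steps and $F\ge0$ is convex, then $\int F\,d\nu^*\ge4v\int F\,d\nu$.*

**Proof:** We have $g(r)=-v$. By (2.4),

$$\int g\,d\nu=0,\qquad\int(y-r)g\,d\nu=v\int(y-r')\,d\nu'=0,\qquad\int(g+v)^2d\nu=vv'.$$

Thus $g$ is orthogonal to all linear functions. If $b>1$, the identity $\int(y-a)^2(y-b)\,d\nu=0$ would force $v=0$. In the same way $a\ge\alpha$. This proves (a).

Two unit steps give

$$\nu''=\frac{(g+v)^2}{vv'}\,\nu\ \ge\ \frac v{v'}\Big(1+\frac{2g}v\Big)\nu .$$

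Let $F_1$ be the linear interpolant of $F$ at $a$ and $b$. Convexity gives $g\cdot(F-F_1)\ge0$, so $\int gF\,d\nu\ge0$. Therefore

$$\int F\,d\nu''\ge\frac v{v'}\int F\,d\nu\ge\frac v{v''}\int F\,d\nu.$$

These ratios telescope, and the last variance is at most $1/4$. ∎

At the end of Step 1 we therefore have

$$\ell\ge s^{-2},\qquad|\xi|\le\log(4s^4),\qquad\int g^2d\nu\le\tau.$$

The next lemma describes the blocks of Steps 2 and 3. Put $\theta_k=2\log(S_k(a)/S_k(b))$, so that $\theta_1=0$.

**Lemma 3.2.** *We have $\hat k\le2/\delta$ and $\ell\delta/4\le\theta_{\hat k+1}-\theta_{\hat k}\le\delta$. Suppose a block begins with $\int g^2d\nu\le\eta^2$, $a<r<b$ and $|\xi|\le5\log s$. Then each of its steps satisfies $a<r^+<b$ and*

$$1/H\le\varphi(a)\le1,\qquad\varphi(b)\le-1/H,\qquad|d\varphi/dy|\le H\ \text{ on }[0,1],\tag{3.2}$$

$$\nu^+\le H\nu,\qquad N^+\le HN,\tag{3.3}$$

$$\xi^+=\theta_k-\xi+O(H\eta),\qquad N^+(b-r^+)=(1+O(H\eta))\,\varphi(a)^2N(b-r).\tag{3.4}$$

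**Proof:** Since $w_k\le1/k$ and $w_1(a)=1-a\ge\ell>\delta/2$, we have $2\le\hat k\le2/\delta$. The function $(1-y)^{\hat k-1}/S_{\hat k}(y)$ is nonincreasing. At $a$ it is at least $w_{\hat k-1}(a)/2>\delta/4$. Hence

$$\ell\delta/4\le w_{\hat k}(a)-w_{\hat k}(b)\le\delta/2.$$

As $S_{k+1}/S_k=1+w_k$, the bounds on $\theta_{\hat k+1}-\theta_{\hat k}$ follow. Minimality of $\hat k$ also gives $(1-a)^{\hat k-1}>\delta/2$, so

$$(1-a)^k-(1-b)^k\ge\ell(1-a)^{k-1}\ge\ell^2\delta/2\qquad(k=1,\hat k,\hat k+1).\tag{3.5}$$

Consider a step that begins with $\int g^2d\nu\le H\eta^2$ and $r-a,\ b-r\ge1/H$. The error formula for linear interpolation gives

$$\int F\,d\nu=\frac{(b-r)F(a)+(r-a)F(b)}{\ell}+O\Big(H\eta\max_{[0,1]}|d^2F/dy^2|\Big).\tag{3.6}$$

From $1\le S_k\le k$ and $yS_k\le1$ we get $1\le\lambda\le k/r\le H$. Thus $\varphi$, $S_k$ and their first two derivatives are bounded by $H$. The line search gives $\int\varphi S_k\,d\nu=0$, so by (3.6)

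$$(b-r)S_k(a)\varphi(a)+(r-a)S_k(b)\varphi(b)=O(H\eta).\tag{3.7}$$

The coefficients of $\varphi(a)$ and $\varphi(b)$ lie in $[1/H,H]$, and $\varphi(a)-\varphi(b)\ge1/H$ by (3.5). This proves (3.2).

Now apply (3.6) to $\varphi^2(b-y)$ and $\varphi^2(y-a)$:

$$\frac{N^+}{N}(b-r^+)=\varphi(a)^2(b-r)+O(H\eta),\qquad\frac{N^+}{N}(r^+-a)=\varphi(b)^2(r-a)+O(H\eta).$$

Both main terms lie in $[1/H,H]$. Adding the equations gives $1/H\le N^+/N\le H$ and hence (3.3). The first equation is the second part of (3.4). Dividing the equations and using (3.7) gives the first part.

The assumptions on the step hold again after it, with a larger $H$. A block has at most six steps, so the lemma follows. ∎

By Lemma 3.2, an up or down block moves $\xi$ in the intended direction by an amount in $[\ell\delta/8,2\delta]$. A run of at most $J_0$ plain blocks moves it by at most $\delta$. Since $|\xi_j|\le2\log(2s+1)$, induction shows that every block of Steps 2 and 3 satisfies the hypotheses of the lemma. The up and down blocks of a cycle use at most $H$ sweeps in all, so

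$$\text{a cycle uses at most }(2s+1)J\text{ sweeps.}\tag{3.8}$$

In the variable $x=(2y-a-b)/\ell$, the factor $1-y/r$ of a unit step vanishes at $x=\tanh(\xi/2)$. The plain blocks of Step 3 therefore produce polynomials $Q$, with value one at $y=0$, of two kinds.

- Each of the first $J_0$ blocks gives a quadratic. Its zeros are within $2\delta$ of $\pm x_0$, for some $|x_0|\le1/4$.
- The plain blocks of a complete cycle can be grouped into $J$ polynomials of degree $2s$, taking one block for each $j$. Their zeros are within $2\delta$ of the zeros $\pm\cos\frac{j\pi}{2s+1}$ of $U_{2s}(x)$.

**Lemma 3.3.** *A polynomial of either kind satisfies*

$$|Q(a+h+t)|\le\exp(-t/2)\,|Q(a+h)|,\qquad|Q(b-h-t)|\le\exp(-t/2)\,|Q(b-h)|\tag{3.9}$$

*for $0\le t\le\ell/2-h$. One of the second kind also satisfies $0<Q(a)\le\min\{1,3s\sigma^{2s}\}$. Moreover, either $Q(a)\le1/4$, or one of its steps has $\lambda\ge s^2/10$.*

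**Proof:** By symmetry it suffices to prove the first inequality in (3.9). Between $a+h$ and the smallest zero, all factors are positive and decreasing, and each is reduced by a factor at most $1-t$. On the rest of the range it is enough to show $|Q|\le\frac12|Q(a+h)|$.

A quadratic of the first kind is proportional to $x^2-x_0^2+O(\delta)$. This is at most $0.1$ in modulus for $|x|\le0.3$, a range containing both zeros, and at least $0.9$ at $y=a+h$.

For the second kind let $\|\cdot\|_\infty$ be the maximum over $-1\le x\le1$. Suppose a zero $x_1\in[-1,1]$ of a polynomial $W$ of degree $2s$ is moved by at most $2\delta$. By Markov's inequality $W$ changes by at most

$$2\delta\,\|W/(x-x_1)\|_\infty\le2\delta\,\|dW/dx\|_\infty\le8\delta s^2\|W\|_\infty .$$

Moving all $2s$ zeros shows that $Q$ is proportional to $U_{2s}(x)/(2s+1)+O(1/s)$. At $y=a+h$ this has modulus $1+o(1)$, again by Markov's inequality. Between the extreme zeros its modulus is at most $1/\pi+o(1)$, because $|U_{2s}(x)|\le(1-x^2)^{-1/2}$. This proves (3.9).

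Write $Q(a)=\prod_j(r_j-a)/r_j\in(0,1]$. Each $r_j-a$ is at least a constant times $\ell/s^2$, and each $r_j$ is within $\ell\delta$ of its unperturbed value. Therefore

$$Q(a)=\frac{(1+O(1/s))(2s+1)}{U_{2s}(\cosh\gamma)}\le\frac{3s}{\sum_{j=-s}^s\exp(2j\gamma)},\qquad \exp(-\gamma)=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}\le\sigma .$$

The term $j=s$ gives $Q(a)\le3s\sigma^{2s}$.

If $a\ge9/s^2$, then $s\gamma\ge2s\sqrt a\ge6$. The terms $j\ge s/2$ then give $Q(a)\le6\exp(-6)<1/4$. If $a<9/s^2$, the smallest zero is at most $a+\sin^2\frac{\pi}{4s+2}+\delta\le10/s^2$, and its reciprocal is a stepsize. ∎

A *round* runs from one entry into Step 1 to the next.

**Lemma 3.4.** *There are at most $2/h+2$ rounds.*

**Proof:** Let $\mathcal L=[0,a+h]$, $\mathcal C=(a+h,b-h)$ and $\mathcal R=[b-h,1]$. We first show that at all block boundaries of Steps 2 and 3, including the end of the round,

$$\nu(\mathcal C)\le h,\qquad\nu(\mathcal L)\ge1/H,\qquad\nu(\mathcal R)\ge1/H .\tag{3.10}$$

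At these times $\int g^2d\nu\le H\eta^2$. With $\bar y=(a+b)/2$ we have

$$1/H\le b-r\le\nu([0,\bar y])+\frac2\ell\int|g|\,d\nu .$$

Hence $\nu([0,\bar y])\ge1/H$, and likewise $\nu([\bar y,1])\ge1/H$. It remains to bound $\nu(\mathcal C)$. At the end of Step 1 it is at most $\tau/h^4$. In Step 2 it grows by at most a factor $H$, by (3.3).

In Step 3 let $P$ be the product of the factors applied since that step began, and let $0\le t\le\ell/2-h$. By (3.2) every factor satisfies

$$|\varphi(a+h+t)|\le\exp(Ht)\,\varphi(a+h).$$

Consider the ratio $|P(a+h+t)|/P(a+h)$. By (3.9), a complete cycle contributes at most $\exp(Ht-Jt/2)\le1$ to it. An incomplete cycle contributes at most $\exp(HJt)$. It is preceded by all $J_0$ initial blocks, each of which contributes at most $\exp(-t/2)$. So the ratio is at most one.

On $\mathcal L$ we have $P\ge P(a+h)$, since all factors are positive and decreasing there. Thus $\nu((a+h,\bar y])/\nu(\mathcal L)$ never exceeds its initial value, which is at most $H\tau/h^4$. The same argument applies at $b$, and (3.10) follows.

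Now let $\nu$ be the measure at the end of a round, and let stars mark the values at the end of the next Step 1. We have

$$v=(r-a)(b-r)+\int g\,d\nu=\frac{\ell^2}{4\cosh^2(\xi/2)}+O(H\eta)\ge1/H.\tag{3.11}$$

The function $F(y)=\operatorname{dist}(y,[a^*,b^*])^2$ is convex and at most $(g^*/\ell^*)^2$. Lemma 3.1(b) gives $\int F\,d\nu\le H\tau<h^3$. Therefore

$$\text{every set of $\nu$-measure at least $h$ has a point within $h$ of }[a^*,b^*].\tag{3.12}$$

By (3.10), $a^*\le a+2h$ and $b^*\ge b-2h$.

Consider $\Phi=\ell+\sqrt h\,v$, evaluated at the end of each Step 1.

Suppose the round ends in Step 2. Then $|\xi|$ has fallen by at least $\ell\delta/8$ and remains above $1/4$. By (3.11) the variance has grown by at least $1/H$, and Step 1 does not lower it. So $\Phi$ grows by at least $\sqrt h/H-4h\ge h$.

Suppose the round ends in Step 3, so that $\int g^2d\nu>\eta^2$. We have $|g|\le1$ on $[0,1]$. The set $\mathcal C$ contributes at most $h\le\eta^2/4$ to the integral. The points within $\eta/2$ of $a$ or $b$ contribute at most $\eta^2/4$. Hence one of the sets $\{y<a-\eta/2\}$ and $\{y>b+\eta/2\}$ has measure at least $\eta^2/4\ge h$. By (3.12), $\ell^*\ge\ell+\eta/2-3h$. So $\Phi$ grows by at least $\eta/2-3h-\sqrt h/4\ge h$.

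Since $0\le\Phi\le2$, the lemma follows. ∎

We can now prove the main result.

**Theorem 3.1.** *(Accelerated convergence) There are absolute constants $s_0$ and $C\ge2$ with the following property. For $s\ge s_0$, Algorithm 2.1 uses $k_i\le2s^4+1$, and every $\rho$-symmetric run satisfies (a) and (b).*

*(a) If $\rho(1-\rho)\ge2/s^2$, then*

$$\|e^i\|\le\exp(s^C)\,\sigma_s^{\,m_i}\,\|e^0\|,\qquad\sigma_s=(5s\,\sigma^{2s})^{1/(2s+1)} .$$

*(b) For every $\rho$, as long as $e^i\ne0$,*

$$m_i\le\Big(6s+\frac{120}{s(1-\rho)}\Big)\log\frac{\|e^0\|}{\|e^i\|}+3s\log\frac1{1-\rho}+s^C .$$

**Proof:** Divide the first $i$ steps into three classes.

*Steps of Step 1 taken with $v<\delta/4$.* By (2.4) each multiplies $N$ by at most $(\lambda/(2s^2))^2$.

*Complete cycles.* Let $\bar Q$ be the largest value of $Q(a)$ among the $J$ polynomials of the cycle. By (3.2) and (3.4), the cycle multiplies $N(b-r)$ by at most $2\bar Q^{2J}$. Since $1/H\le b-r\le1$, it multiplies $N$ by at most $(2\bar Q^2)^J$.

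*All other steps.* A round has at most $1/(2\tau)+1$ such steps in Step 1, because each block begun there with $v\ge\delta/4$ raises $v$ by more than $\tau$. Each of these steps multiplies $N$ by $v/r^2\le1/v\le H$. The rest belong to Step 2, to the first $J_0$ blocks of Step 3, or to one incomplete cycle, and they obey (3.3). By Lemma 3.4 there is an absolute constant $C_1$ such that this whole class uses at most $s^{C_1}$ sweeps and multiplies $N$ by at most $\exp(s^{C_1})$.

(a) We may assume $\sigma_s<1$, since the error never increases. A step of the first class has

$$\frac{\lambda}{2s^2}\le\frac1{2s^2\alpha}\le\frac\rho4\le\sigma\le\sigma_s.$$

By Lemma 3.3 a complete cycle multiplies $N$ by at most $\sigma_s^{2(2s+1)J}$. With (3.8) this gives

$$N_i\le\exp(s^{C_1})\,\sigma_s^{2(m_i-s^{C_1})}N_0 .$$

Here $\alpha$ and $\sigma_s$ are at least $1/(2s^2)$, and $\alpha\|e\|^2\le N\le\|e\|^2$. This proves (a).

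(b) Take a step of the first class or a complete cycle. Let it use $\tilde m$ sweeps, and let $\tilde\Lambda$ be the sum of the stepsizes of its unit steps. We claim that it raises $\log N$ by at most

$$-\frac{\tilde m}{3s}+\frac{20\tilde\Lambda}{s^2}.\tag{3.13}$$

For a step of the first class this follows from $2\log(\lambda/(2s^2))\le\lambda/s^2-2$. For a cycle we have $\tilde m/(3s)\le J$. If $\bar Q\le1/4$, the rise is at most $-J$. Otherwise the rise is at most $J$. In that case the proof of Lemma 3.3 shows that $a<9/s^2$, so all $J$ polynomials contain a long step and $\tilde\Lambda\ge Js^2/10$. This proves the claim.

Put $X=\log(\|e^0\|/\|e^i\|)$, and let $\Lambda$ be the sum of the stepsizes of all unit steps. By (2.4) a unit step multiplies $\|e\|^2$ by at most $1-\alpha\lambda$, so $\alpha\Lambda\le2X$. Summing (3.13) gives

$$-2X-\log\frac1\alpha\le\log\frac{N_i}{N_0}\le s^{C_1}-\frac{m_i-s^{C_1}}{3s}+\frac{40X}{\alpha s^2},$$

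which is (b). ∎

Let $e(m)$ be the error of the last iterate completed within $m$ sweeps. The *worst-case factor* of a rule is

$$\limsup_{m\to\infty}\Big(\sup\frac{\|e(m)\|}{\|e^0\|}\Big)^{1/m},$$

where the supremum is over all $\rho$-symmetric runs in all dimensions.

**Corollary 3.1.** *There is a single rule whose worst-case factor is at most $\sigma$ for every $\rho\in(0,1)$.*

**Proof:** For $s=s_0,s_0+1,\dots$, start Algorithm 2.1 afresh and run it until it has used at least $2^s$ sweeps. Theorem 3.1(a) applies for all but finitely many $s$. Within $m$ sweeps only values $s=O(\log m)$ occur. The terms $s^C$ and the sweeps of an unfinished step therefore total $o(m)$. Finally $\sigma_s\to\sigma$. ∎

**Corollary 3.2.** *There is an absolute constant $c>0$ with the following property. With $s$ chosen from $\rho$, Algorithm 2.1 divides the error of every $\rho$-symmetric run by $R\ge2$ within $O((1-\rho)^{-1+c}\log R)$ sweeps.*

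**Proof:** Take $c=1/(C+1)$ and $s=\max\{s_0,\lceil(1-\rho)^{-c}\rceil\}$ in Theorem 3.1(b). ∎

## 4. LOWER BOUNDS AND COMPARISON WITH SOR

Three questions remain. Can any rule do better? Would a periodic choice of $k$ suffice? Is symmetry needed? In the examples below the number $l$ of first stage sweeps is prescribed arbitrarily. We take $q=-M\bar z$ with all components of $\bar z$ so large that no bound or threshold is ever met.

The first two answers use the same matrices. Given $m\ge1$ and $\alpha<\beta<1$, let $y_0,\dots,y_m$ be the extreme points of the Chebyshev polynomial of degree $m$ on $[\alpha,\beta]$. Put

$$M=\begin{bmatrix}I&-Y\\-Y&I\end{bmatrix},\qquad Y=\operatorname{diag}\big(\sqrt{1-y_j}\big).\tag{4.1}$$

Gauss–Seidel maps $(u,Yu)$ to $(Y^2u,Y^3u)$. On the space $V$ of these vectors, $A$ has eigenvalues $y_j$ and the run is $\rho$-symmetric. Since $G$ is invertible on $V$, every $e^0\in V$ can occur.

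Let $L_j$ be the Lagrange basis for the points $y_j$. Interpolating the Chebyshev polynomial gives

$$T:=\sum_j|L_j(0)|=T_m\Big(\frac{\beta+\alpha}{\beta-\alpha}\Big).$$

Every polynomial $P$ of degree at most $m$ with $P(0)=1$ therefore satisfies

$$\sum_j\frac{|L_j(0)|}{T}\,|P(y_j)|\ge\frac1T.\tag{4.2}$$

The first bound is the classical one for Krylov methods; see [Greenbaum79].

**Theorem 4.1.** *(Arbitrary choices) For every $\rho$ and $m\ge1$ there is a $\rho$-symmetric red-black Gauss–Seidel example on which $\|e(m)\|\ge\sigma^m\|e^0\|$ for every choice of the $k_i$. Hence the least worst-case factor of any rule is exactly $\sigma$.*

**Proof:** Give $e^0$ the fraction $|L_j(0)|/T$ of its energy at $y_j$. We have $e(m)=P(A)e^0$ with $P$ as in (4.2). The Cauchy–Schwarz inequality gives $\|e(m)\|\ge\|e^0\|/T$. As $\beta\to1$, we have $1/T\to2\sigma^m/(1+\sigma^{2m})>\sigma^m$. Corollary 3.1 gives the last assertion. ∎

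This example depends on the horizon $m$. For a periodic choice, one example is slow forever.

**Theorem 4.2.** *(Periodic choices) Let $k_0,k_1,\dots$ be periodic, with $m$ sweeps in a period. For every $\rho$ there is a $\rho$-symmetric red-black Gauss–Seidel example with $2m+2$ variables on which every period multiplies $\|e\|$ by at least $\rho^{2m^2}$. The speedup over Gauss–Seidel on this example is thus at most $2m$.*

**Proof:** Use (4.1), and let $\mu=(\mu_0,\dots,\mu_m)$ be the fractions of the energy at the points $y_j$. The stepsizes depend only on $\mu$.

Suppose $\mu$ is not a vertex of the simplex. The line search gives

$$\sum_j\mu_j\varphi(y_j)\big(1-(1-y_j)^k\big)=0.$$

Since $\varphi$ is strictly decreasing, it takes both signs on the support of $\mu$. So the next distribution is not a vertex either. The product $P_\mu$ of the factors in one period is therefore well defined and continuous away from the vertices.

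For such $\mu$, let $\Gamma(\mu)$ be the set of distributions supported on the indices that maximize $|P_\mu(y_j)|$. At the vertex $j$, let $\Gamma$ be the set of distributions that vanish at $j$. These sets are nonempty, compact and convex.

As $\mu$ tends to the vertex $j$, the first factor tends to zero at $y_j$. The other factors stay bounded, because $\lambda\le1/\alpha$. But $\max_i|P_\mu(y_i)|\ge1/T$ by (4.2). So $j$ is not a maximizer near that vertex, and $\Gamma$ has a closed graph.

Kakutani's theorem gives $\mu\in\Gamma(\mu)$, and this $\mu$ is not a vertex. On its support $|P_\mu|$ is constant and at least $1/T$. Each period therefore reproduces $\mu$ and multiplies $\|e\|$ by at least $1/T$.

Finally, $T_m(x)\le x^{m^2}$ for $x\ge1$, as follows by integrating $\tanh(mt)\le m\tanh t$. For $\beta$ near one we have $(\beta+\alpha)/(\beta-\alpha)<\rho^{-2}$, because $(2-\rho)/\rho<\rho^{-2}$. Hence $1/T\ge\rho^{2m^2}$. ∎

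Without symmetry, a bound $\|G\|\le\rho$ still gives $\|e^i\|\le\rho^{m_i}\|e^0\|$, since $\lambda=1$ is allowed. We show that this cannot be improved. That polynomial acceleration fails for a spectrum filling a circle goes back to the study of optimally relaxed SOR [Varga57]. We use the same obstruction for every $\omega$, including Gauss–Seidel.

**Theorem 4.3.** *(Forward SOR) Let $0<\omega<2$, $|1-\omega|<\rho<1$, $m\ge1$ and $0<\vartheta<1$. There are a positive definite Toeplitz matrix $M$ and a starting point such that forward SOR has $\|G\|\le\rho$ and, for every choice of the $k_i$,*

$$\|e^i\|\ge\vartheta\rho^{m_i}\|e^0\|\qquad\text{whenever }m_i\le m .$$

**Proof:** Put $c_0=2/\omega-1$ and $x_0=(1-\omega)/\rho$. Define

$$\chi(w)=\frac{w+x_0}{1+x_0w},\qquad\zeta(w)=\frac{\chi(w)+\rho}{1+\rho\chi(w)},\qquad\hat B(w)=\frac{c_0}{1+\rho\chi(w)} .$$

Both $\chi$ and $\zeta$ are automorphisms of the unit disc. Both $\hat B$ and $1/\hat B$ are analytic on the closed disc with real coefficients, and $\hat B(0)=1/\omega$.

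Let $B$ be the lower triangular Toeplitz operator on $\ell^2(\mathbb Z)$ with symbol $\hat B$, and let $M=B+B^T-c_0I$. Then $M$ has unit diagonal and $B=I/\omega+L$. On $|w|=1$ the symbols of $M$ and $G=I-B^{-1}M$ are

$$\hat M=\frac{1-\rho^2}{c_0}|\hat B|^2>0,\qquad\hat G=\frac{c_0-\overline{\hat B}}{\hat B}=\frac\rho\zeta .$$

Let $u$ have Fourier transform $\hat u=1/((1+x_0w)\hat B(w))$. Then $\hat M|\hat u|^2$ is proportional to the Poisson kernel at $-x_0$, and $\zeta(-x_0)=\rho$. For $i\le j$ it follows that

$$\langle G^iu,G^ju\rangle=\rho^{i+j}\rho^{j-i}\|u\|^2=\rho^{2j}\|u\|^2 .$$

If $P$ has degree at most $j$ and $P(1)=1$, then $\langle P(G)u,G^ju\rangle=\rho^{2j}\|u\|^2$. Hence

$$\|P(G)u\|\ge\rho^j\|u\|.\tag{4.3}$$

Now restrict $B$, $M$ and $u$ to the indices $-n,\dots,n$, and let $G_n=I-B_n^{-1}M_n$. The formula for $\hat M$ gives $|B_n^Tx|_2^2\le c_0\,x^TM_nx/(1-\rho^2)$. Thus the squared spectral norm of $M_n^{-1/2}B_n$ is at most $c_0/(1-\rho^2)$. For $d=B_n^{-1}M_nx$ we obtain

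$$\|x\|^2-\|G_nx\|^2=c_0|d|_2^2\ge(1-\rho^2)\,|M_n^{-1/2}B_nd|_2^2=(1-\rho^2)\|x\|^2 .$$

So $\|G_n\|\le\rho$.

By triangularity $B_n^{-1}$ is the restriction of $B^{-1}$. Hence $M_n$ and $G_n$, extended by zero, are uniformly bounded and converge strongly to $M$ and $G$. The Gram matrix of $u_n,G_nu_n,\dots,G_n^{l+m}u_n$ therefore converges to that of $u,Gu,\dots,G^{l+m}u$. The limit is positive definite, because the powers of $\zeta$ are linearly independent. For large $n$, (4.3) thus holds for $G_n$ and $u_n$ up to the factor $\vartheta$, for all $j\le l+m$ and all admissible $P$.

Start the first stage at $\bar z+u_n$. Then $\|e^0\|\le\rho^l\|u_n\|$. Also $e^i=P(G_n)u_n$, with $P(1)=1$ and degree at most $l+m_i$. This gives the result. ∎

Table 4.1 collects the bounds.

**Table 4.1. WORST-CASE FACTOR PER SWEEP ON THE OPTIMAL FACE**

| *sweep* | *choice of $k$* | *factor* |
|---|---|---|
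| $\rho$-symmetric | no second stage | $\rho$ |
| $\rho$-symmetric | constant (classical) | $(\rho^k/(2-\rho^k))^{1/k}\ge\rho^2$ |
| $\rho$-symmetric | periodic, $m$ sweeps per period | at least $\rho^{2m}$ |
| $\rho$-symmetric | best rule | exactly $\sigma$ |
| forward SOR, $\Vert G\Vert\le\rho$, $\rho>\lvert1-\omega\rvert$ | best rule | exactly $\rho$ |

We close with two observations.

(1) Algorithm 2.1 marks the limit of what the choice of $k$ can do. We have not computed the exponent $C$, which our estimates make large. We do not propose the rule as a competitor to conjugate gradients.

(2) The asymptotic factor is determined exactly, but the cost of a fixed error reduction is not. The worst-case number of sweeps that the best rule needs to halve the error of a $\rho$-symmetric run is of order at least $(1-\rho)^{-1/2}$ and at most $(1-\rho)^{-1+c}$.
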